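# Smoothing in optimal control of hybrid systems with sliding modes on one switching surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the smoothing approach to optimal control of hybrid systems, in which the discontinuity is replaced by a sigmoid of width $\varepsilon$. We consider Lipschitz vector fields, one switching surface and measurable controls, and we assume that Filippov's uniqueness condition holds for relaxed controls. We do not assume controllability, transversality or a bound on the number of switchings. First, we show that the smoothed trajectories converge, at rate $\sqrt\varepsilon$ in the Hausdorff distance, to the solution set of an explicit differential inclusion. This limit can be strictly larger than the closure of the hybrid trajectories, and smoothing can then select the worst controls. Secondly, for systems whose jump does not vanish, we prove that smoothing gives the correct limit value in all Bolza problems with Lipschitz costs if and only if, at each point of the surface, the Filippov coefficient or the line spanned by the jump is independent of the control. Thirdly, we construct a control-dependent smoothing which converges to the correct limit at rate $\sqrt\varepsilon$ without this condition. An example shows that both rates are sharp.

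**Key words.** optimal control, hybrid systems, sliding modes, smoothing, differential inclusions

## 1. Introduction

A hybrid system with the switching surface $\Sigma=\{x: h(x)=0\}$ follows $x'=f_1(x,u)$ where $h(x)<0$ and $x'=f_2(x,u)$ where $h(x)>0$. When both fields push the state towards $\Sigma$, it slides along $\Sigma$ with a convex combination of the two velocities ([5]). Optimal control problems for such systems are usually solved in one of two ways. The first is to locate the switchings and integrate the sliding motion accurately ([6], [7]). The second is to replace the system by the ordinary differential equation

$$x'=\bigl(1-\varphi(h(x)/\varepsilon)\bigr)f_1(x,u)+\varphi(h(x)/\varepsilon)f_2(x,u),\tag{1.1}$$

where $\varphi$ is a sigmoid. Pytlak and Suski take the first route in [7]. They point out that it has not been established whether the second yields accurate optimal controls and trajectories when the smoothing parameter is chosen properly. This question is the subject of the present paper.

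Smoothing has been studied from several directions. For a fixed, sufficiently regular control, the solutions of (1.1) converge to the Filippov solution when the latter is unique ([5], [10], [12]). Stewart and Anitescu [9] showed that gradients of the smoothed and discretized problem converge, under suitable conditions, if the step size is small compared with $\varepsilon$. Further results on the convergence of derivatives are given in [13]. If the switch enters the equations nonlinearly, different regularizations can have different limits ([3]), but in (1.1) it enters linearly. Closest to our subject is the work of Barles, Briani and Chasseigne [2]. For convex, controllable problems with independent controls on the two sides of a hyperplane, they identify two natural value functions and study approximations of the Bellman equation. In our setting one control acts on both fields, and there may be no controllability.

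Convergence for each fixed control does not imply convergence of optimal values, because minimizing controls may oscillate faster as $\varepsilon\to0$. To our knowledge, the limit of the optimal control problems for (1.1) has not been identified. We assume that the data are Lipschitz and that Filippov's uniqueness condition holds for relaxed controls (hypotheses (H1) and (H2) below), and we prove the following.

1. The trajectory set of (1.1) converges at rate $\sqrt\varepsilon$ to the solution set of an explicit inclusion which does not depend on $\varphi$ (Theorem 3.1). This limit can be the wrong one. In Example 3.2, for every $\varepsilon$, minimizing sequences of the smoothed problem are maximizing sequences of the hybrid problem.
2. If $f_1\ne f_2$ on $\Sigma$, a pointwise condition decides between two alternatives. Either smoothing converges uniformly over all measurable controls, or it gives a wrong limit value in some Bolza problem (Theorem 5.1).
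3. An explicit control-dependent weight in place of $\varphi$ removes the gap. The error is $O(\sqrt\varepsilon)$, and a control of that accuracy for the hybrid system can be reconstructed from the smoothed solution (Theorem 6.1).
4. Both rates are sharp. For a system with constant coefficients, no weight which depends on $h(x)$ and $u$ and has slope $O(1/\varepsilon)$ achieves a better order (Theorem 7.1).

Several ideas in the proofs are borrowed. Proposition 2.1(i) is modelled on the $W^{1,1}$ estimate for the scalar play operator ([4]), and Proposition 2.1(ii) is a version of Utkin's boundary layer theorem ([10]). We treat the normal variable as a fast variable, as in the averaging of singularly perturbed control systems ([1]). Appendix B uses sum-up rounding ([8]).

## 2. Hybrid systems and their smoothing

Let $U$ be a compact metric space and $\mathcal P(U)$ the compact space of probability measures on $U$. A *control* is a measurable map $[0,T]\to U$, and a *relaxed control* is a measurable map $[0,T]\to\mathcal P(U)$. A function of $u$ evaluated at $\mu\in\mathcal P(U)$ means its integral with respect to $\mu$. For $\alpha\in[0,1]$ put

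$$f(x,u,\alpha)=(1-\alpha)f_1(x,u)+\alpha f_2(x,u),$$

$$a=h_xf_1,\qquad b=h_xf_2,\qquad \nu(x,u,\alpha)=h_xf=(1-\alpha)a+\alpha b .$$

We use two hypotheses throughout.

**(H1)** The functions $f_1,f_2:\mathbb R^n\times U\to\mathbb R^n$ are continuous, bounded by $M$, and Lipschitz in $x$ uniformly in $u$. The function $h$ has a bounded Lipschitz gradient.

**(H2)** For every $x\in\Sigma$ and $\mu\in\mathcal P(U)$ we have $a(x,\mu)>0$ or $b(x,\mu)<0$.

For Dirac measures, (H2) is Filippov's condition for forward uniqueness. It permits crossing, attractive sliding, and tangential contact of one of the fields. It holds whenever $a>b$ on $\Sigma\times U$. If the fields are affine in $u$ and $U$ is convex, it suffices to check Dirac measures.

Fix the initial state $x_0$, and let $X$ be the closed ball with centre $x_0$ and radius $MT$. There are $\kappa,\rho>0$ and a Lipschitz function $\theta:X\to[\kappa,1-\kappa]$ such that

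$$\theta(x)a(x,u)-(1-\theta(x))b(x,u)\ge\kappa\qquad(x\in X,\ |h(x)|\le\rho,\ u\in U).\tag{2.1}$$

Indeed, for $x\in\Sigma$ the compact convex set $\{(a,-b)(x,\mu):\mu\in\mathcal P(U)\}$ misses the quadrant $(-\infty,0]^2$. Strict separation gives a number $\theta\in[0,1]$ for which the left-hand side is positive on $U$. By compactness we may take $\theta\in(0,1)$, and positivity persists near $x$. A Lipschitz partition of unity then gives (2.1). We set $\varepsilon_0=\min(1,\rho/2)$.

A *sigmoid* is a nondecreasing function $\varphi$, with Lipschitz constant $\ell$, such that $\varphi=0$ on $(-\infty,-1]$, $\varphi(0)=1/2$ and $\varphi=1$ on $[1,\infty)$. For $\varepsilon>0$ put $\Gamma_\varepsilon(y)=\{\varphi(y/\varepsilon)\}$. Let $\Gamma_0(y)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $y<0$, $y=0$ or $y>0$. Then

$$x'=f(x,u,\alpha),\qquad \alpha\in\Gamma_\varepsilon(h(x))\quad\text{a.e.}\tag{2.2}$$

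is the hybrid system for $\varepsilon=0$ and the smoothed system (1.1) for $\varepsilon>0$.

The inclusion defined by (2.2) is bounded, has compact convex values, and is measurable in $t$ and upper semicontinuous in $x$. It therefore has a solution for every ordinary or relaxed control ([5, §7]). Filippov's selection lemma provides a measurable $\alpha$.

Below, $\|\cdot\|$ is the supremum norm and $d_H$ is the associated Hausdorff distance. Constants $C$ may depend on $f_1,f_2,h,x_0,T$ and, where one is present, on the cost. They do not depend on the control, on $\varphi$, or on the small parameters.

**Proposition 2.1.** *Assume (H1) and (H2), and let $0\le\varepsilon\le\varepsilon_0$.*

*(i) Let $x:[t_0,t_1]\to X$ solve (2.2) with a relaxed control $\mu$, where $[t_0,t_1]\subset[0,T]$. Let $\xi$ be a continuous curve, $\eta$ a piecewise Lipschitz function with finitely many jumps, and $\beta\in\Gamma_\varepsilon(\eta)$ a measurable function. Put*

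$$\begin{aligned}\mathcal D={}&\sup_t\Bigl|\xi(t)-x(t_0)-\int_{t_0}^tf(\xi,\mu,\beta)\Bigr|+|\eta(t_0)-h(x(t_0))|\\&+\sum|\text{jumps of }\eta|+\int_{t_0}^{t_1}|\eta'-\nu(\xi,\mu,\beta)| .\end{aligned}\tag{2.3}$$

*Then $\|x-\xi\|\le C\mathcal D$.*

*(ii) Let $u$ be piecewise constant with $N$ pieces. Let $x'=f(x,u,\alpha)$, $x(0)=x_0$, where $\alpha:[0,T]\to[0,1]$ is measurable, equals $0$ when $h(x)<-\varepsilon$, and equals $1$ when $h(x)>\varepsilon$. Then $x$ is within $CN\varepsilon$ of the hybrid trajectory with the same control and initial state.*

The proof is given in Appendix A. We call $\mathcal D$ the *defect* of $(\xi,\eta,\mu,\beta)$.

Taking for $\xi$ a second solution, with $\eta=h(\xi)$, shows that solutions of (2.2) are unique. It also shows that they are Lipschitz in the initial state and continuous under convergence of controls in measure. We denote the solution starting at $x_0$ by $x^u_\varepsilon$.

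## 3. Optimal control problem with sliding modes and smoothed dynamics

For $\varepsilon\ge0$ consider the problem

$$\mathbf{(P_\varepsilon)}\qquad \operatorname{val}_\varepsilon=\inf_uJ_\varepsilon(u),\qquad J_\varepsilon(u)=g(x^u_\varepsilon(T))+\int_0^TL(x^u_\varepsilon,u)\,dt .$$

Here $g$ is Lipschitz, and $L$ is bounded, continuous, and Lipschitz in $x$ uniformly in $u$. Only their values for $x\in X$ matter. In particular, $g$ may include the exact penalty for terminal constraints used in [7].

Adding the equation $w'=L(x,u)$, $w(0)=0$, gives the *augmented system*. It satisfies (H1) and (H2) with the same $a$ and $b$, so results on trajectories carry over to costs.

Let $\mathcal S_\varepsilon$ be the set of all trajectories $x^u_\varepsilon$. Let $\mathcal S_{\varepsilon,\Delta}$ be the subset generated by controls which are constant on each cell $[k\Delta,(k+1)\Delta)$, and put $\mathcal S_{\varepsilon,0}=\mathcal S_\varepsilon$. To describe the limits of these sets, define

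$$A_S(x)=\{f(x,\mu,\alpha):\ \mu\in\mathcal P(U),\ \alpha\in[0,1]\},$$

$$A_F(x)=\{f(x,\mu,\alpha):\ \mu\text{ is a Dirac measure or }\alpha\in\{0,1\}\}.$$

For $*\in\{S,F\}$ put

$$V_*(x)=\begin{cases}\operatorname{co}f_1(x,U),&h(x)<0,\\ \operatorname{co}\{v\in A_*(x):h_x(x)v=0\},&h(x)=0,\\ \operatorname{co}f_2(x,U),&h(x)>0.\end{cases}$$

The middle set may be empty. Let $\mathcal R_*$ be the set of absolutely continuous curves with $x(0)=x_0$ and $x'\in V_*(x)$ a.e. A Lipschitz function has zero derivative a.e. on its zero set, so

$$\mathcal S_0\subset\mathcal R_F\subset\mathcal R_S .$$

The set $\mathcal R_F$ is the closure of $\mathcal S_0$ (Corollary 4.3), so it is the limit that a correct approximation should have.

The two inclusions differ for the following reason. In (1.1) the weight $\varphi(h/\varepsilon)$ is a function of the state, and it cannot follow a control which oscillates on a time scale much shorter than $\varepsilon$. The smoothed system therefore averages the control before it slides. In the hybrid system the weight reacts at once, except during excursions to one side of $\Sigma$, where it stays at $0$ or $1$.

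**Theorem 3.1.** *Assume (H1) and (H2), and let $0<\varepsilon\le\varepsilon_0$.*

*i) For $0\le\Delta\le\varepsilon$,*

$$d_H(\mathcal S_{\varepsilon,\Delta},\mathcal R_S)\le C\bigl(\sqrt\varepsilon+\ell\Delta/\varepsilon\bigr).\tag{3.1}$$

*In particular, $d_H(\mathcal S_\varepsilon,\mathcal R_S)\le C\sqrt\varepsilon$.*

*ii) If $\Delta\to0^+$ and $\varepsilon/\Delta\to0$, then $d_H(\mathcal S_{\varepsilon,\Delta},\mathcal R_F)\to0$.*

*iii) Let $\operatorname{val}_S$ be the minimum of $g(x(T))+w(T)$ over the set $\mathcal R_S$ of the augmented system. Then*

$$|\operatorname{val}_\varepsilon-\operatorname{val}_S|\le C\sqrt\varepsilon,\qquad \operatorname{val}_S\le\operatorname{val}_0 .$$

*We have $\operatorname{val}_S=\operatorname{val}_0$ if the set $\{(f_1(x,u),f_2(x,u),r):u\in U,\ r\ge L(x,u)\}$ is convex for each $x\in\Sigma$.*

The proof is given in Section 4. The inequality $\operatorname{val}_S\le\operatorname{val}_0$ can be strict even when every hybrid trajectory slides for all time.

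**Example 3.2.** Let $U=[-1,1]$, $T=1$, $x=(y,w)$, $x_0=0$ and $h=y$. Write $\sigma=2\alpha-1$. We minimize $w(1)$ subject to

$$y'=u-2\sigma,\qquad w'=4u\sigma-u^2 .$$

The hybrid system has $y\equiv0$ and $\sigma=u/2$. Hence $J_0(u)=\int_0^1u^2\in[0,1]$, and $u=0$ is the unique optimal control.

For $\varepsilon>0$, substituting $u=y'+2\sigma$ in the term $4u\sigma$ gives

$$J_\varepsilon(u)=\int_0^1(8\sigma^2-u^2)\,dt+4\int_0^{y(1)}\bigl(2\varphi(r/\varepsilon)-1\bigr)dr\ \ge\ -J_0(u).$$

If $u$ alternates between $1$ and $-1$ on equal intervals whose length tends to zero, then $y$ and $\sigma$ tend to zero uniformly. Thus $\operatorname{val}_\varepsilon=-1$ for every $\varepsilon>0$ and every sigmoid. Any control with $J_\varepsilon(u)\le\operatorname{val}_\varepsilon+\gamma$ has true cost $J_0(u)\ge1-\gamma$, which is within $\gamma$ of the worst possible value.

**Remark 3.3.** The condition $\varepsilon/\Delta\to0$ in part ii) cannot be weakened. In Example 3.2 replace the second equation by $w'=2u\sigma-u^2=-uy'$, so that $J_0\equiv0$. Let $u$ alternate between $\pm1$ on a grid with $\Delta\le1/2$. Then $|\sigma|\le1/2$ for all time, so $J_\varepsilon(u)=-\int|y'|$.

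The function $y'$ jumps by $2$ at each node and is $8\ell/\varepsilon$-Lipschitz between nodes. Hence $|y'|\ge1/2$ on one side of each node for a time $\min(\Delta/2,\varepsilon/(16\ell))$. It follows that $J_\varepsilon(u)\le-c\min(1,\varepsilon/\Delta)$ with $c=c(\ell)>0$.

**Remark 3.4.** An explicit Euler polygon $\xi$ for (1.1) with step $\Delta$ has defect $O(\ell\Delta/\varepsilon)$, with $\eta=h(\xi)$. By Proposition 2.1(i), estimate (3.1) therefore holds for Euler polygons too. So if the control may change at every integration step, the regime $\Delta=o(\varepsilon)$, which [9] uses to obtain correct gradients, leads to $\mathcal R_S$.

Sigmoids with tails can be handled in the same way. For example, $(1+e^{-y/\hat\varepsilon})^{-1}$ is uniformly within $O(\hat\varepsilon)$ of some $\varphi(y/\varepsilon)$ with $\varepsilon=\hat\varepsilon\log(1/\hat\varepsilon)$. Since $C$ does not depend on $\varphi$, its trajectory sets also converge to $\mathcal R_S$.

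## 4. Convergence results for the smoothed system

The maps $V_*$ are discontinuous and may have empty values, so the usual approximation theorems for Lipschitz inclusions do not apply. We work instead with the sets

$$K_*(x)=\operatorname{co}\{(v,|h_x(x)v|):v\in A_*(x)\}\subset\mathbb R^{n+1}.$$

They are nonempty, compact and convex, and they are Lipschitz in $x$ in the Hausdorff distance. For $x\in\Sigma$ we have $v\in V_*(x)$ if and only if $(v,0)\in K_*(x)$.

Let $\xi$ be an $M$-Lipschitz curve with $\xi(0)=x_0$, and put $y=h(\xi)$. We call $\xi$ *$\delta$-balanced of type* $*$, with constant $C_0$, if the following two conditions hold.

**(B1)** We have $\xi'\in\operatorname{co}f_1(\xi,U)$ a.e. where $y<-\delta$, and $\xi'\in\operatorname{co}f_2(\xi,U)$ a.e. where $y>\delta$.

**(B2)** For all $s<t$, with $\tau=t-s$, there is $(v,e)\in K_*(\xi(s))$ such that

$$|\xi(t)-\xi(s)-\tau v|\le C_0\tau^2,\qquad \tau e\le|y(t)-y(s)|+C_0\tau(\tau+\delta).$$

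Condition (B2) involves only the net normal displacement, however much the curve oscillates between $s$ and $t$.

**Lemma 4.1.** *Assume (H1).*

*(i) Every curve in $\mathcal R_*$ is $0$-balanced of the same type, and every curve in $\mathcal S_\varepsilon$, $\varepsilon>0$, is $\varepsilon$-balanced of type $S$. The constant $C_0$ depends only on the bounds in (H1).*

*(ii) A uniform limit of $\delta_k$-balanced curves of one type, with a common constant and $\delta_k\to0$, belongs to the corresponding set $\mathcal R_*$. In particular, $\mathcal R_S$ and $\mathcal R_F$ are compact.*

*Proof.* (i) If intervals $I_i$ form a finite partition of $\mathbb R$ and $E_i=\{r\in[s,t]:y(r)\in I_i\}$, then

$$\sum_i\Bigl|\int_{E_i}y'\Bigr|=\sum_i\Bigl|\int_{y(s)}^{y(t)}\mathbf 1_{I_i}\Bigr|=|y(t)-y(s)|.\tag{4.1}$$

Let $\xi=x^u_\varepsilon$. Choose the $I_i$ so that $\varphi(\cdot/\varepsilon)$ is within $\tau$ of a constant $\alpha_i\in[0,1]$ on $I_i$. When $|E_i|>0$, let $\mu_i$ be the distribution of $u$ on $E_i$, and put $v_i=f(\xi(s),\mu_i,\alpha_i)$. Then

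$$\Bigl|\int_{E_i}\xi'-|E_i|v_i\Bigr|\le C\tau|E_i|,\qquad |E_i|\,|h_x(\xi(s))v_i|\le\Bigl|\int_{E_i}y'\Bigr|+C\tau|E_i|.\tag{4.2}$$

Average the points $(v_i,|h_x(\xi(s))v_i|)$ with weights $|E_i|/\tau$. By (4.1), the average satisfies (B2). Condition (B1) is immediate.

For $\xi\in\mathcal R_*$ use the partition $(-\infty,0)$, $\{0\}$, $(0,\infty)$. On the two outer sets, (4.2) holds for suitable points of $\operatorname{co}f_1(\xi(s),U)$ and $\operatorname{co}f_2(\xi(s),U)$. Both convex hulls lie in $A_*(\xi(s))$. On the middle set, $(\xi',0)$ is a.e. within $C\tau$ of the convex set $K_*(\xi(s))$, and so is its mean. Averaging again gives (B2).

(ii) Condition (B2) passes to the limit $\xi$, with $\delta=0$. At almost every $s$ with $y(s)=0$, the derivative $\xi'(s)$ exists and $y'(s)=0$. Letting $t\downarrow s$ gives $(\xi'(s),0)\in K_*(\xi(s))$, that is, $\xi'(s)\in V_*(\xi(s))$.

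If $y(s)<0$, then (B1) applies to the approximating curves on a fixed neighbourhood of $s$ for large $k$. Hence $(\xi(t)-\xi(s))/\tau$ is within $C\tau$ of $\operatorname{co}f_1(\xi(s),U)$ for small $\tau$, and again $\xi'(s)\in V_*(\xi(s))$ when the derivative exists. The case $y(s)>0$ is the same. Compactness follows from the Arzelà–Ascoli theorem. ∎

Conversely, a balanced curve can be tracked by the system of the corresponding type.

**Proposition 4.2.** *Assume (H1) and (H2). Let $\xi$ be $\delta$-balanced, and let $0<\tau\le1$ and $\delta\le\tau^2$. The constants below depend also on $C_0$.*

*(i) If $\xi$ is of type $F$, there is a piecewise constant control $u$ with at most $C/\tau$ pieces such that $\|x^u_0-\xi\|\le C\tau$.*

*(ii) If $\xi$ is of type $S$ and $0<\Delta\le\varepsilon\le\min(\tau^2,\varepsilon_0)$, there is $x\in\mathcal S_{\varepsilon,\Delta}$ such that $\|x-\xi\|\le C(\tau+\ell\Delta/\varepsilon)$.*

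The proof is given in Appendix B. Taking $\delta=0$ and $\tau\to0$ in part (i), and using Lemma 4.1, we obtain the following.

**Corollary 4.3.** *Under (H1) and (H2), $\mathcal R_F$ is the closure of $\mathcal S_0$.*

*Proof of Theorem 3.1.* i) Put $\tau=\sqrt\varepsilon$. By Lemma 4.1(i) and Proposition 4.2(ii), each curve of $\mathcal R_S$ is within the stated distance of $\mathcal S_{\varepsilon,\Delta}$. The case $\Delta=0$ follows by letting the grid size tend to zero.

Conversely, let $\xi\in\mathcal S_\varepsilon$. It is $\varepsilon$-balanced. For each $\varepsilon'\in(0,\varepsilon]$, apply Proposition 4.2(ii) with the same $\tau$, the smoothing parameter $\varepsilon'$ and a sufficiently fine grid. This gives $\xi_{\varepsilon'}\in\mathcal S_{\varepsilon'}$ with $\|\xi_{\varepsilon'}-\xi\|\le C\sqrt\varepsilon$. A subsequence converges uniformly as $\varepsilon'\to0$, and its limit lies in $\mathcal R_S$ by Lemma 4.1.

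ii) Proposition 2.1(ii) gives $d_H(\mathcal S_{\varepsilon,\Delta},\mathcal S_{0,\Delta})\le C\varepsilon/\Delta$ for $\Delta\le1$. By compactness and Proposition 4.2(i), $\mathcal R_F$ has arbitrarily fine finite nets made of hybrid trajectories with piecewise constant controls. Moving their switching times to the grid and using continuity in the control shows that $d_H(\mathcal S_{0,\Delta},\mathcal R_F)\to0$.

iii) The two inequalities follow from i) and from $\mathcal S_0\subset\mathcal R_S$, applied to the augmented system. For the last claim, introduce an additional control $\lambda\in[0,1]$ and replace $L$ by $(1-\lambda)L+\lambda\sup L$. This changes none of the numbers $\operatorname{val}_\varepsilon$, $\varepsilon\ge0$. The set of values of $(f_1,f_2,L)$ at each $x\in\Sigma$ is now convex, so $A_S=A_F$ on the switching surface of the augmented system. Part i) and Corollary 4.3 give $\operatorname{val}_\varepsilon\to\operatorname{val}_0$. ∎

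## 5. The consistency condition

For $x\in\Sigma$ define the *jump* $j=f_1-f_2$ and the *Filippov coefficient*

$$\alpha_F(x,u)=\begin{cases}0,&a\le0,\\ a/(a-b),&a>0>b,\\ 1,&b\ge0.\end{cases}$$

The three cases are disjoint by (H2). The same hypothesis gives, for $\alpha\in[0,1]$,

$$\nu(x,u,\alpha)>0\ \text{ if }\alpha<\alpha_F(x,u),\qquad \nu(x,u,\alpha)<0\ \text{ if }\alpha>\alpha_F(x,u),\tag{5.1}$$

$$\nu(x,\mu,\alpha)=0\quad\Longrightarrow\quad a(x,\mu)\ge0\ge b(x,\mu).\tag{5.2}$$

In this section we also assume:

**(H3)** $j(x,u)\neq0$ for all $x\in\Sigma$ and $u\in U$.

The condition which decides consistency is:

**(CS)** At each $x\in\Sigma$, at least one of the maps $u\mapsto\alpha_F(x,u)$ and $u\mapsto\mathbb R\,j(x,u)$ is constant.

**Theorem 5.1.** *Assume (H1), (H2) and (H3), and fix any sigmoid. The following statements are equivalent.*

*i) Condition (CS) holds.*

*ii) For all $x_0$ and $T$, $\ \sup_u\|x^u_\varepsilon-x^u_0\|\to0$ as $\varepsilon\to0$, the supremum being taken over all measurable controls.*

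*iii) For all $x_0$, $T$, $g$ and $L$, $\ \operatorname{val}_\varepsilon\to\operatorname{val}_0$ as $\varepsilon\to0$.*

*Proof.* Statement ii) clearly implies iii).

*Proof that i) implies ii).* If ii) fails, there are $\varepsilon_k\to0$ and controls $u_k$ for which $\|x^{u_k}_{\varepsilon_k}-x^{u_k}_0\|$ stays away from zero. Relaxed controls with values in a compact metric space are weakly* sequentially compact ([11]). We may therefore assume that $u_k$ converges to a relaxed control $\mu_t$.

We claim that for any sequence $\varepsilon_k\ge0$ tending to zero, every uniform limit $x$ of a subsequence of $x_k=x^{u_k}_{\varepsilon_k}$ solves the hybrid system with the control $\mu_t$. This solution is unique by Proposition 2.1(i). The claim, applied to the given sequence and to $\varepsilon_k\equiv0$, thus gives a contradiction.

Let $\alpha_k$ be the weight of $x_k$. Along a further subsequence, $(u_k,\alpha_k)$ converges to a relaxed control $m_t$ on $U\times[0,1]$ whose first marginal is $\mu_t$. Then $x'=\int f(x,u,\alpha)\,dm_t$. Where $x(t)\notin\Sigma$, this is the required equation.

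Put $y_k=h(x_k)$ and $y=h(x)$. For $\psi\in C[0,1]$,

$$\int_0^t\psi(\alpha_k)\,\nu(x_k,u_k,\alpha_k)=\int_{y(0)}^{y_k(t)}\psi(\Gamma_{\varepsilon_k}(r))\,dr\ \longrightarrow\ \int_{y(0)}^{y(t)}\psi(\Gamma_0(r))\,dr .$$

The limit is a Lipschitz function of $y(t)$, so its time derivative vanishes a.e. on $\{y=0\}$. Hence $\int\psi(\alpha)\nu\,dm_t=0$ a.e. on that set. Use a countable dense family of functions $\psi$, and disintegrate $m_t=\mu_{t,\alpha}(du)\,\pi_t(d\alpha)$. For almost every $t$ with $x=x(t)\in\Sigma$ we obtain

$$\nu(x,\mu_{t,\alpha},\alpha)=0\quad\text{for }\pi_t\text{-almost every }\alpha.\tag{5.3}$$

Fix such a $t$. If $\alpha_F(x,\cdot)$ is a constant $\bar\alpha$, then (5.1) and (5.3) force $\pi_t=\delta_{\bar\alpha}$. Thus $x'=f(x,\mu_t,\bar\alpha)$.

Otherwise, by (CS), all the jumps $j(x,u)$ are multiples of one vector $r$. If $h_xr=0$, then $a=b$ on $U$. Since $\alpha_F$ is not constant, this common value takes both signs, so some measure has $a=b=0$, contrary to (H2). We may therefore normalize $h_xr=1$. Then $j=(a-b)r$, and

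$$f(x,u,\alpha)=(f_1-ar)(x,u)+\nu(x,u,\alpha)\,r .$$

By (5.3), $x'=(f_1-ar)(x,\mu_t)$. Integrating (5.2) with respect to $\pi_t$ gives $a(x,\mu_t)\ge0\ge b(x,\mu_t)$. So $\nu(x,\mu_t,\bar\alpha)=0$ for some $\bar\alpha\in[0,1]$, and again $x'=f(x,\mu_t,\bar\alpha)$. This proves the claim.

*Proof that iii) implies i).* Suppose that (CS) fails at a point, which we take as $x_0$. If two maps on a set are both nonconstant, some pair of points is separated by both. Hence there are $u,v\in U$ such that

$$\alpha_-:=\alpha_F(x_0,v)<\alpha_F(x_0,u)=:\alpha_+$$

and the jumps $j_u,j_v$ at $x_0$ are linearly independent. Write $\nu_u(\alpha)=\nu(x_0,u,\alpha)$ and $k_u=h_x(x_0)j_u$, and similarly for $v$.

By (5.1), a probability measure on $\{u,v\}$ with $\nu(x_0,\mu,\alpha)=0$ exists exactly when $\alpha\in[\alpha_-,\alpha_+]$. It is then unique:

$$\mu_\alpha=\frac{\nu_u(\alpha)\delta_v-\nu_v(\alpha)\delta_u}{\nu_u(\alpha)-\nu_v(\alpha)} .$$

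The denominator is positive, and $\mu_\alpha$ is not a Dirac measure for $\alpha_-<\alpha<\alpha_+$.

The affine functions $\nu_u$ and $\nu_v$ are linearly independent. Otherwise $\nu(x_0,\mu_\alpha,\cdot)$ would vanish identically for an interior $\alpha$, contrary to (H2). In particular $(k_u,k_v)\ne0$, and so $k_uj_v-k_vj_u\ne0$.

For $p\in\mathbb R^n$ and a continuous function $l$ on $U$, put $F(\mu,\alpha)=p\cdot f(x_0,\mu,\alpha)+l(\mu)$. Then $F(\mu_\alpha,\alpha)=Q(\alpha)/(\nu_u(\alpha)-\nu_v(\alpha))$, where

$$Q(\alpha)=\nu_u(\alpha)\bigl[p\cdot f(x_0,v,\alpha)+l(v)\bigr]-\nu_v(\alpha)\bigl[p\cdot f(x_0,u,\alpha)+l(u)\bigr].$$

The coefficient of $\alpha^2$ in $Q$ is $p\cdot(k_uj_v-k_vj_u)$, and we choose $p$ to make it $1$. Since $\nu_u,\nu_v$ span the affine functions, we can then choose $l(u)$ and $l(v)$ so that

$$Q(\alpha)=(\alpha-\alpha_-)(\alpha-\alpha_+).$$

Fix $\bar\alpha\in(\alpha_-,\alpha_+)$, put $\bar\mu=\mu_{\bar\alpha}$, and define $\gamma>0$ by $F(\bar\mu,\bar\alpha)=-2\gamma$.

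Let $Z$ be the compact set of pairs $(\mu,\alpha)$ for which $\mu$ is a Dirac measure or $\alpha\in\{0,1\}$. Let $d$ be the distance to $\{u,v\}$ in $U$, and put $G(\mu,\alpha)=d(\mu)+|\nu(x_0,\mu,\alpha)|$. A zero of $G$ in $Z$ must be one of the pairs $(\mu_{\alpha_\pm},\alpha_\pm)$, and $F$ vanishes there. By compactness there is $\Lambda>0$ with

$$F+\Lambda G\ge-\gamma\quad\text{on }Z.\tag{5.4}$$

Take the costs $g(x)=p\cdot(x-x_0)+\Lambda|h(x)|$ and $L=l+\Lambda d$. By (5.4), every point $(v_x,v_w,e)$ of the set $K_F$ of the augmented system at its initial state satisfies $p\cdot v_x+v_w+\Lambda e\ge-\gamma$. Apply (B2) on $[0,T]$ to an augmented hybrid trajectory. Since $h(x_0)=0$, this gives

$$\operatorname{val}_0\ge-\gamma T-C_1T^2,$$

where $C_1$ does not depend on $T$, by Lemma 4.1(i).

On the other hand, (5.2), (H2) and $0<\bar\alpha<1$ give $a(x_0,\bar\mu)>0>b(x_0,\bar\mu)$. For small $T$, the solution of

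$$\xi'=f\Bigl(\xi,\bar\mu,\frac{a(\xi,\bar\mu)}{a(\xi,\bar\mu)-b(\xi,\bar\mu)}\Bigr),\qquad w'=L(\bar\mu)$$

starting at $(x_0,0)$ stays on the switching surface and belongs to the set $\mathcal R_S$ of the augmented system. Its cost is $-2\gamma T+O(T^2)$. Theorem 3.1 now yields $\lim\operatorname{val}_\varepsilon=\operatorname{val}_S<\operatorname{val}_0$ for all small $T$. ∎

Under (CS), statement ii) shows that asymptotically optimal controls of the smoothed problems are asymptotically optimal for the hybrid problem. The one-sided Lipschitz condition used in [9] forces the jump to be normal to $\Sigma$. It therefore implies (CS) under (H3), which explains why the gap is not seen in that setting.

## 6. Smoothing without the gap

We now let the weight depend on the control through the normal velocities $a$ and $b$. With $z=h(x)/\varepsilon$, put

$$p=\varphi(3z),\qquad q=\tfrac12\bigl[\varphi(3z+2)+\varphi(3z-2)\bigr],\qquad \omega=\varphi(ab/\varepsilon)\,p+\bigl(1-\varphi(ab/\varepsilon)\bigr)q,$$

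$$a_\varepsilon=\sqrt{a^2+\varepsilon^2},\qquad b_\varepsilon=\sqrt{b^2+\varepsilon^2}.$$

The new smoothed system is

$$x'=f\bigl(x,u,\Phi_\varepsilon(x,u)\bigr),\qquad \Phi_\varepsilon=\frac{\omega a_\varepsilon}{\omega a_\varepsilon+(1-\omega)b_\varepsilon}.\tag{6.1}$$

Its right-hand side is Lipschitz in $x$, and it is smooth when $f_1,f_2,h$ and $\varphi$ are smooth. It coincides with the hybrid system where $|h|\ge\varepsilon$.

The formula treats sliding and crossing controls differently. In the core $|z|\le1/3$ of the layer, a sliding control receives approximately its Filippov coefficient. A crossing control makes approximately the fraction $p$ of its normal displacement with the field $f_2$, and this fraction is the same for all crossing controls.

Let $\widehat{\mathcal S}_\varepsilon$ and $\widehat{\operatorname{val}}_\varepsilon$ be the trajectory set and the optimal value for (6.1).

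**Theorem 6.1.** *Assume (H1) and (H2), and let $0<\varepsilon\le\varepsilon_0$. Then*

$$d_H(\widehat{\mathcal S}_\varepsilon,\mathcal S_0)\le C\sqrt\varepsilon,\qquad|\widehat{\operatorname{val}}_\varepsilon-\operatorname{val}_0|\le C\sqrt\varepsilon .$$

*Moreover, take a process of (6.1) whose cost is at most $\widehat{\operatorname{val}}_\varepsilon+\gamma$. The construction of Proposition 4.2(i), applied to its augmented trajectory with $\tau=\sqrt\varepsilon$, gives a piecewise constant control $u$ with at most $C/\sqrt\varepsilon$ pieces and*

$$J_0(u)\le\operatorname{val}_0+\gamma+C\sqrt\varepsilon .$$

The proof rests on a decomposition of the velocity in (6.1).

**Lemma 6.2.** *Under the assumptions of Theorem 6.1 there are Borel functions $\lambda_0,\lambda_1,\lambda_2,\alpha_0:X\times U\to[0,1]$ such that $\lambda_0+\lambda_1+\lambda_2=1$, $\ \Phi_\varepsilon=\lambda_2+\lambda_0\alpha_0$, and*

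$$\lambda_0|\nu(x,u,\alpha_0)|\le\varepsilon,\qquad|p\lambda_1a-(1-p)\lambda_2b|\le C\varepsilon .\tag{6.2}$$

*Proof.* Put $\alpha_0=a_\varepsilon/(a_\varepsilon+b_\varepsilon)$. If $|z|\ge1$, take $\lambda_0=0$ and $\lambda_2=\Phi_\varepsilon=p\in\{0,1\}$. Both expressions in (6.2) then vanish.

Let $|z|<1$. Then $\max(|a|,|b|)\ge\kappa$ by (2.1). Since $a_\varepsilon-|a|$ and $b_\varepsilon-|b|$ lie in $[0,\varepsilon]$,

$$\bigl|b_\varepsilon|a|-a_\varepsilon|b|\bigr|\le\varepsilon(a_\varepsilon+b_\varepsilon).\tag{6.3}$$

*Case $ab\le-\varepsilon$.* Here $\omega=q$, and (6.3) gives $|\nu(x,u,\alpha_0)|\le\varepsilon$. If $|z|\le1/3$, then $q=1/2$ and $\Phi_\varepsilon=\alpha_0$, so we take $\lambda_0=1$. If $z>1/3$, then $p=1$ and $\Phi_\varepsilon\ge\alpha_0$, so we can take $\lambda_1=0$. If $z<-1/3$, then $p=0$ and $\Phi_\varepsilon\le\alpha_0$, so we can take $\lambda_2=0$. In each situation the second expression in (6.2) vanishes.

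In the other two cases we take $\lambda_0=0$ and $\lambda_2=\Phi_\varepsilon$. Then

$$p\lambda_1a-(1-p)\lambda_2b=\frac{p(1-\omega)b_\varepsilon a-(1-p)\omega a_\varepsilon b}{\omega a_\varepsilon+(1-\omega)b_\varepsilon}.\tag{6.4}$$

*Case $ab\ge\varepsilon$.* Here $\omega=p$, and $a,b$ have the same sign. The denominator is at least $p(1-p)(a_\varepsilon+b_\varepsilon)$. By (6.3), the modulus of (6.4) is at most $\varepsilon$.

*Case $|ab|<\varepsilon$.* Here $\min(a_\varepsilon,b_\varepsilon)\le(1+1/\kappa)\varepsilon$. We have $q\ge1/2$ whenever $p>0$, and $q\le1/2$ whenever $p<1$. Hence $p\le2\omega$ and $1-p\le2(1-\omega)$. The modulus of (6.4) is therefore at most

$$\frac{4\omega(1-\omega)a_\varepsilon b_\varepsilon}{\omega a_\varepsilon+(1-\omega)b_\varepsilon}\le4\min(a_\varepsilon,b_\varepsilon)\le C\varepsilon .\qquad∎$$

*Proof of Theorem 6.1.* We first show that each $x\in\widehat{\mathcal S}_\varepsilon$ is $\varepsilon$-balanced of type $F$. Condition (B1) is clear. Along $x$, with $y=h(x)$, Lemma 6.2 gives

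$$x'=\lambda_1f_1+\lambda_2f_2+\lambda_0f(x,u,\alpha_0),\qquad \lambda_1a=(1-p)y'+O(\varepsilon),\qquad\lambda_2b=py'+O(\varepsilon).$$

Fix $s<t$, and put $\tau=t-s$ and $\bar x=x(s)$. For $i=1,2$, let $\Lambda_i=\int_s^t\lambda_i$, let $\mu_i$ be the distribution of $u$ on $[s,t]$ with weight $\lambda_i/\Lambda_i$, and put $v_i=f_i(\bar x,\mu_i)$. Terms with $\Lambda_i=0$ are omitted. Define $(v,e)\in K_F(\bar x)$ by

$$\tau(v,e)=\sum_{i=1}^2\Lambda_i\bigl(v_i,|h_x(\bar x)v_i|\bigr)+\int_s^t\lambda_0\bigl(f(\bar x,u,\alpha_0),|\nu(\bar x,u,\alpha_0)|\bigr).$$

Then $|x(t)-x(s)-\tau v|\le C\tau^2$, and

$$\tau e\le\Bigl|\int_s^t(1-p)y'\Bigr|+\Bigl|\int_s^tpy'\Bigr|+C\tau(\tau+\varepsilon).$$

The weight $p$ is a function of $y$ alone, with values in $[0,1]$. So the two moduli add up to $|y(t)-y(s)|$, and (B2) holds.

By Proposition 4.2(i) with $\tau=\sqrt\varepsilon$, the curve $x$ is within $C\sqrt\varepsilon$ of a hybrid trajectory whose control has at most $C/\sqrt\varepsilon$ pieces.

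Conversely, let $\xi\in\mathcal S_0$. The same proposition gives a control $u$ with $N\le C/\sqrt\varepsilon$ pieces and $\|x^u_0-\xi\|\le C\sqrt\varepsilon$. By Proposition 2.1(ii), the solution of (6.1) with this control is within $CN\varepsilon\le C\sqrt\varepsilon$ of $x^u_0$.

This proves the Hausdorff estimate. Augmentation does not change $\Phi_\varepsilon$, so the statements on costs follow by applying these arguments to the augmented system. ∎

## 7. The order of convergence

Let $U=\{-1,1\}^2$, $T=1$, $x=(y,w_1,w_2,w_3)$, $x_0=0$ and $h=y$. With $\sigma=2\alpha-1$, consider

$$y'=2u_1-\sigma,\qquad w_1'=\sigma,\qquad w_2'=1-u_2\sigma,\qquad w_3'=2u_1\sigma-1 .\tag{7.1}$$

Here $a-b=2$, so (H1)–(H3) hold.

**Theorem 7.1.** *For the system (7.1) and each $\ell>0$ there is $c>0$ such that the following hold for $0<\varepsilon\le1$.*

*i) Let $\Phi:\mathbb R\times U\to[0,1]$ be any function which is $\ell/\varepsilon$-Lipschitz in its first argument. The trajectory set $\mathcal S^\Phi$ of $x'=f(x,u,\Phi(y,u))$ satisfies $d_H(\mathcal S^\Phi,\mathcal S_0)\ge c\sqrt\varepsilon$.*

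*ii) For every sigmoid with Lipschitz constant at most $\ell$, we have $d_H(\mathcal S_\varepsilon,\mathcal R_S)\ge c\sqrt\varepsilon$.*

For (7.1), the weight in (6.1) depends only on $(y,u)$ and is $9\ell/\varepsilon$-Lipschitz in $y$. Hence the order $\sqrt\varepsilon$ of the Hausdorff estimates in Theorems 3.1 and 6.1 is sharp.

*Proof.* Since $|y'|\ge1$, a hybrid trajectory has $\sigma=\operatorname{sign}y=\pm1$ a.e. Thus $|y|'=\sigma y'=w_3'$, and

$$w_3=|y|\quad\text{on }\mathcal S_0.\tag{7.2}$$

Consider the periodic control which takes the following values of $u_1$ on eight equal steps:

$$1,\ 1,\ 1,\ -1,\ -1,\ -1,\ -1,\ 1.\tag{7.3}$$

It produces an excursion into $y>0$ lasting four steps, followed by an excursion into $y<0$ lasting four steps. Take $u_2=\sigma$ and let the period tend to zero. This shows that the zero curve lies in the closure of $\mathcal S_0$, and hence in $\mathcal R_S$.

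i) Put $\psi=2\Phi-1$, and let $d>d_H(\mathcal S^\Phi,\mathcal S_0)$. In this proof $C$ and $C_1$ are absolute constants. We may assume that $d$ is smaller than any given absolute constant.

*Step 1: accuracy ties together the weights of different controls.* Fix $|\bar y|\le1/2$ and $i,k\in\{-1,1\}$. Put $\sigma_+=\psi(\bar y,(1,i))$ and $\sigma_-=\psi(\bar y,(-1,k))$. Steer $y$ to $\bar y$, which takes time at most $1/2$. Then alternate these two controls so as to keep $y$ in an interval shrinking to $\bar y$.

In the limit, the two controls are used in the proportion $(2+\sigma_-):(2-\sigma_+)$. The slope of $w_3$ is then

$$\frac{(5+4\sigma_-)\,(\sigma_+-m(\sigma_-))}{4-\sigma_++\sigma_-},\qquad\text{where }m(r)=\frac{4+5r}{5+4r}.$$

By (7.2), every curve in the closure of $\mathcal S^\Phi$ satisfies $|w_3-|y||\le2d$. The slope therefore has modulus at most $8d$, and

$$|\sigma_+-m(\sigma_-)|\le48d .$$

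The map $m$ fixes $\pm1$, and on $[-1,1]$ it satisfies $m'\ge1/9$ and $|m(r)-r|\le8(1-|r|)$. Put $\psi_0(y)=\psi(y,(-1,1))$. For $|y|\le1/2$, each value $\psi(y,u)$ is thus within $Cd$ of $\psi_0(y)$ or of $m(\psi_0(y))$. Consequently,

$$1-|\psi|\ge\tfrac19(1-|\psi_0|)-Cd,\qquad|\psi-\psi_0|\le8(1-|\psi_0|)+Cd.\tag{7.4}$$

*Step 2: tracking the zero curve requires many passages through the layer.* Take a curve in $\mathcal S^\Phi$ within distance $d$ of the zero curve, and put $Q(t)=\psi_0(y(t))$. The function $Q$ is $6\ell/\varepsilon$-Lipschitz. We have $\int_0^1(1-|\sigma|)\le w_2(1)\le d$ and $|w_1|\le d$. So (7.4) gives

$$\int_0^1(1-|Q|)\le C_1d,\qquad\Bigl|\int_s^tQ\Bigr|\le C_1d\quad\text{for all }s<t.\tag{7.5}$$

Every interval of length $3C_1d$ contains a zero of $Q$. Otherwise $|\int Q|=\int|Q|\ge2C_1d$ on that interval, contrary to (7.5). Moreover, $|Q|\le1/2$ within distance $\varepsilon/(12\ell)$ of a zero. Each such interval therefore contributes at least

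$$\tfrac12\min\Bigl(\tfrac32C_1d,\ \frac{\varepsilon}{12\ell}\Bigr)$$

to the first integral in (7.5).

For $d\le1/(6C_1)$, the interval $[0,1]$ contains at least $\max(2,1/(6C_1d))$ such intervals with disjoint interiors. The minimum cannot be its first entry, since two intervals would then contribute more than $C_1d$. Hence

$$\frac1{6C_1d}\cdot\frac{\varepsilon}{24\ell}\le C_1d,$$

which gives $d\ge c\sqrt\varepsilon$.

ii) For a sigmoid, $\psi=\psi_0$, so (7.4) holds trivially. Step 2 applies to any $d$ larger than the distance from the zero curve to $\mathcal S_\varepsilon$. The zero curve belongs to $\mathcal R_S$, and the claim follows. ∎

**Remark 7.2.** Theorem 6.1 compares sets of trajectories and then reconstructs a control. A uniform approximation with the *same* control is in general impossible, for any equation $x'=\tilde f(x,u)$ with $\tilde f$ continuous and Lipschitz in $x$.

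To see this, use the pattern (7.3) in (7.1), and let $u_2=1$ except on one step of each period. If that step is the first, then $w_2(1)\to5/4$ as the period tends to zero. If it is the last, then $w_2(1)\to3/4$. Both sequences of controls converge to the same relaxed control, so their trajectories under $\tilde f$ have the same limit. The supremum of the error over all controls is therefore at least $1/4$.

## 8. Conclusions

For one switching surface and under (H1) and (H2), the smoothed optimal control problems converge to an explicit limit problem, which need not be the hybrid one. When the jump does not vanish, the limit value is correct for all costs exactly under condition (CS). If a gap is present, it cannot be removed by decreasing $\varepsilon$ or by changing the sigmoid. It can be removed by keeping the control grid much coarser than the layer, or by using the weight (6.1). The latter approximates the trajectory set to order $\sqrt\varepsilon$, and this order is sharp.

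These results concern trajectory sets and global optimal values. They do not address the convergence of stationary points, and terminal constraints enter only through Lipschitz penalties. Repulsive sliding and intersecting switching surfaces are not treated.

## References

[1] Z. Artstein and V. Gaitsgory, *Tracking fast trajectories along a slow dynamics: a singular perturbations approach*, SIAM J. Control Optim., 35 (1997), pp. 1487–1507.

[2] G. Barles, A. Briani and E. Chasseigne, *A Bellman approach for two-domains optimal control problems in $\mathbb R^N$*, ESAIM Control Optim. Calc. Var., 19 (2013), pp. 710–739.

[3] C. Bonet-Reves, T. M. Seara, E. Fossas and M. R. Jeffrey, *A unified approach to explain contrary effects of hysteresis and smoothing in nonsmooth systems*, arXiv:1610.08276.

[4] M. Brokate and J. Sprekels, *Hysteresis and Phase Transitions*, Springer, 1996.

[5] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

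[6] A. Nurkanović, M. Sperl, S. Albrecht and M. Diehl, *Finite elements with switch detection for direct optimal control of nonsmooth systems*, arXiv:2205.05337.

[7] R. Pytlak and D. Suski, *Algorithms for optimal control of hybrid systems with sliding modes*, arXiv:2101.04754.

[8] S. Sager, H. G. Bock and M. Diehl, *The integer approximation error in mixed-integer optimal control*, Math. Program., 133 (2012), pp. 1–23.

[9] D. E. Stewart and M. Anitescu, *Optimal control of systems with discontinuous differential equations*, Numer. Math., 114 (2010), pp. 653–695.

[10] V. I. Utkin, *Sliding Modes in Control and Optimization*, Springer, 1992.

[11] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

[12] T. Westenbroek, H. Gonzalez and S. S. Sastry, *A new solution concept and family of relaxations for hybrid dynamical systems*, arXiv:1803.08092.

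[13] T. Westenbroek, X. Xiong, A. D. Ames and S. S. Sastry, *Optimal control of piecewise-smooth control systems via singular perturbations*, arXiv:1903.11781.

## Appendix A. Proof of Proposition 2.1

*(i)* Let $\alpha$ be the weight of $x$, and put $y=h(x)$ and $\theta=\theta(x(t))$. Define

$$D(\theta,\alpha)=\frac{1-\alpha}{\theta}+\frac{\alpha}{1-\theta}\in[1,1/\kappa],\qquad Z(t)=\int_{\eta(t)}^{y(t)}\frac{dr}{D(\theta,\Gamma_\varepsilon(r))}.$$

Then $\kappa|y-\eta|\le|Z|\le|y-\eta|$. Since $\Gamma_\varepsilon$ is monotone, $(\alpha-\beta)Z\ge0$. Between the jumps of $\eta$,

$$Z'=\frac{y'}{D(\theta,\alpha)}-\frac{\eta'}{D(\theta,\beta)}+O(|Z|)\quad\text{a.e.}$$

For $\varepsilon>0$ this is the chain rule. For $\varepsilon=0$ the primitive of the integrand is $\theta\min(r,0)+(1-\theta)\max(r,0)$, and we also use that $y'$ and $\eta'$ vanish a.e. on the zero sets of $y$ and $\eta$.

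With $a$ and $b$ evaluated at $(x,\mu)$, a direct computation gives

$$\frac{\nu(x,\mu,\alpha)}{D(\theta,\alpha)}-\frac{\nu(x,\mu,\beta)}{D(\theta,\beta)}=-m(\alpha-\beta),\qquad m=\frac{\theta a-(1-\theta)b}{\theta(1-\theta)D(\theta,\alpha)D(\theta,\beta)} .$$

Therefore

$$Z'=-m(\alpha-\beta)+R,\qquad|R|\le C\bigl(|Z|+|x-\xi|+|\eta'-\nu(\xi,\mu,\beta)|\bigr).\tag{A.1}$$

The function $m$ is bounded, and $m\ge\kappa^3$ where $|y|\le\rho$, by (2.1). Where $|y|>\rho$ and $\alpha\ne\beta$, we have $|y-\eta|\ge\rho/2$, so $|\alpha-\beta|\le C|Z|$. On $\{|y|>\rho\}$ we may thus replace $m$ by $\kappa^3$ and absorb the difference in $R$. So (A.1) holds with $m\ge\kappa^3$ everywhere.

It follows that

$$|Z|'+\kappa^3|\alpha-\beta|\le|R|\quad\text{a.e.}$$

Where $Z\neq0$, this comes from multiplying (A.1) by the sign of $Z$. On $\{Z=0\}$ it holds because $Z'=|Z|'=0$ a.e.

A jump of $|Z|$ is at most the corresponding jump of $\eta$. Hence $E(t)=|Z(t)|+\kappa^3\int_{t_0}^t|\alpha-\beta|$ satisfies

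$$E(t)\le C\mathcal D+C\int_{t_0}^t\bigl(E+|x-\xi|\bigr).$$

The state equation and (2.3) give

$$|x(t)-\xi(t)|\le\mathcal D+CE(t)+C\int_{t_0}^t|x-\xi| .$$

Substituting the first inequality in the second and applying Gronwall's lemma to $E+|x-\xi|$ proves (i).

*(ii)* Choose $\tau_0>0$ so that, on any ball of radius $M\tau_0$, the function $h$ varies by at most $\rho/4$, and $a(\cdot,u)$ and $b(\cdot,u)$ vary by at most $\kappa/8$. Let $u$ be constant on an interval $[s,t]$ of length at most $\tau_0$. Let $\tilde x$ be the hybrid solution with $\tilde x(s)=x(s)$, and let $\tilde\alpha$ be its weight. We claim that $|x-\tilde x|\le C\varepsilon$ on $[s,t]$.

If $|h(x(s))|>\rho$, both curves stay outside the layer and coincide. Otherwise (2.1) gives $a\ge\kappa$ or $b\le-\kappa$ at $x(s)$. These cases are interchanged by exchanging $f_1,f_2$ and changing the sign of $h$, so we assume $a\ge\kappa$.

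Suppose first that $b\ge\kappa/2$ at $x(s)$. Then $h(x)'\ge\kappa/4$ on $[s,t]$, so $x$ spends at most the time $8\varepsilon/\kappa$ in the layer. The claim follows from part (i) for the hybrid system, with $\xi=x$, $\eta=h(x)$ and $\beta=\mathbf 1_{\{\eta>0\}}$.

Suppose next that $b<\kappa/2$ at $x(s)$. Then $a-b\ge\kappa/4$ on the ball of radius $M\tau_0$ about $x(s)$. The field $r=(f_1-f_2)/(a-b)$ is bounded and Lipschitz there. With $y=h(x)$,

$$x'=(f_1-ar)(x)+r(x)y',$$

and the same equation holds for $\tilde x$ and $\tilde y=h(\tilde x)$.

If $y>\tilde y+\varepsilon$, then $\tilde y<0$ or $y>\varepsilon$. In both situations $\alpha\ge\tilde\alpha$, and therefore $(y-\tilde y)'\le C|x-\tilde x|$. Together with the symmetric statement, this gives

$$|y-\tilde y|\le\varepsilon+C\int_s^{\cdot}|x-\tilde x|.$$

Now $(x-\tilde x)'=O(|x-\tilde x|)+r(\tilde x)(y-\tilde y)'$. Integrating the last term by parts yields $|x-\tilde x|\le C\varepsilon+C\int_s^\cdot|x-\tilde x|$. Gronwall's lemma proves the claim.

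Finally, divide $[0,T]$ into at most $CN$ intervals $[t_i,t_{i+1}]$ of the above kind. Let $x^{(i)}$ be the hybrid solution on $[t_i,T]$ which starts at $x(t_i)$. All these curves lie in $X$. By the claim and part (i), $x^{(i)}$ and $x^{(i+1)}$ differ by at most $C\varepsilon$ on $[t_{i+1},T]$. Summing over $i$ proves (ii). ∎

## Appendix B. Proof of Proposition 4.2

*Step 1: a piecewise constant relaxed process.* We divide $[0,T]$ into at most $C/\tau$ intervals, called pieces, each of length at most $\tau$. On each piece we choose a constant $\beta$, a constant measure $\mu$ with at most $n+1$ atoms, and an affine function $\eta$, so that:

- (a) $\beta\in\Gamma_0(\eta)$ on each piece;
- (b) for type $F$, the measure $\mu$ is a Dirac measure whenever $0<\beta<1$;
- (c) the defect (2.3) of $(\xi,\eta,\mu,\beta)$, with initial state $x_0$, is at most $C\tau$.

Start with $\lceil T/\tau\rceil$ equal intervals. In each of them, let $s$ and $t$ be the first and last times at which $|h(\xi)|\le\delta$, if there are such times. Removing $[s,t]$ leaves at most two *outer* intervals. In the interior of each outer interval, either $h(\xi)<-\delta$ or $h(\xi)>\delta$.

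On an outer interval $[s',t']$, take $\beta=0$ or $\beta=1$ accordingly. Let $\eta$ interpolate $h(\xi)$ between the endpoints, so that (a) holds. By (B1) and Carathéodory's theorem there is a measure $\mu$ with at most $n+1$ atoms such that

$$|\xi(t')-\xi(s')-(t'-s')f(\xi(s'),\mu,\beta)|\le C\tau(t'-s').$$

Since $h_x$ is Lipschitz, it follows that $|\eta'-\nu(\xi,\mu,\beta)|\le C\tau$ on this interval.

If $s<t$, take $(v,e)$ from (B2) for the interval $[s,t]$. By Carathéodory's theorem,

$$(v,e)=\sum_{i=1}^{n+2}\lambda_i\bigl(f(\xi(s),\mu_i,\beta_i),\ |\nu(\xi(s),\mu_i,\beta_i)|\bigr)$$

is a convex combination in which the pairs $(\mu_i,\beta_i)$ are as in the definition of $A_*$. Each $\mu_i$ may be taken to have at most $n+1$ atoms. Split $[s,t]$ into pieces of lengths $\lambda_i(t-s)$, and use $(\mu_i,\beta_i)$ and $\eta=0$ on them. Then (a) and (b) hold. Moreover, (B2) and $\delta\le\tau^2$ give

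$$\Bigl|\xi(t)-\xi(s)-\int_s^tf(\xi,\mu,\beta)\Bigr|\le C\tau^2,\qquad\int_s^t|\nu(\xi,\mu,\beta)|\le2\delta+C\tau^2\le C\tau^2 .$$

The initial error of $\eta$ and each of its jumps are at most $\delta\le\tau^2$. Each of the original intervals thus contributes $O(\tau^2)$ to the defect. An incomplete interval adds at most $2M\tau$ to the supremum in (2.3). This proves (c).

*Step 2: proof of (i).* Consider a piece $P=[t_1,t_2]$ with $\mu=\sum_km_k\delta_{u_k}$. Apply the controls $u_k$ one after another, for the times $m_k|P|$. If $\beta=0$, order them so that $a(\xi(t_1),u_k)$ is nondecreasing. If $\beta=1$, order them so that $b(\xi(t_1),u_k)$ is nonincreasing. For the resulting control $u$, put

$$\zeta(t)=\int_{t_1}^t\bigl[\nu(\xi(t_1),u(r),\beta)-\nu(\xi(t_1),\mu,\beta)\bigr]dr,\qquad t\in P.\tag{B.1}$$

The function $\zeta$ vanishes at both ends of $P$. If $\beta=0$ it is convex, hence nonpositive. If $\beta=1$ it is concave, hence nonnegative. If $0<\beta<1$ it is zero, by (b). Therefore $\beta\in\Gamma_0(\eta+\zeta)$.

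Replace $(\eta,\mu)$ by $(\eta+\zeta,u)$. The jumps and the initial error do not change, and the last integrand in (2.3) changes by $O(\tau)$. The integral of $f$ changes by $O(\tau|P|)$ over each complete piece and by $O(\tau)$ over an incomplete one. The defect is therefore still $O(\tau)$, and Proposition 2.1(i) with $\varepsilon=0$ gives $\|x^u_0-\xi\|\le C\tau$. The control $u$ has at most $C/\tau$ pieces.

*Step 3: proof of (ii).* On each piece $P$ choose $z_P\in[-1,1]$ with $\varphi(z_P)=\beta$, taking $z_P=-1$ if $\beta=0$ and $z_P=1$ if $\beta=1$. By (a),

$$\varphi\bigl((\eta+\varepsilon z_P)/\varepsilon\bigr)=\beta\quad\text{on }P.$$

We choose $u$ on the grid cells contained in $P$ one at a time. The *deficit* of the atom $u_k$ is $m_k$ times the total length of the cells already treated, minus the time for which $u_k$ has been used in them. On the next cell we use an atom with the largest deficit. The deficits sum to zero, so the chosen one is nonnegative. By induction all deficits are at least $-\Delta$, and hence at most $n\Delta$.

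On cells which are not contained in one piece, choose $u$ arbitrarily. At most two such cells overlap a given piece. Consequently,

$$\Bigl|\int_{t_1}^t\bigl[f(\xi(t_1),u(r),\beta)-f(\xi(t_1),\mu,\beta)\bigr]dr\Bigr|\le C\Delta\qquad(t\in P).$$

The function $\zeta$ defined by (B.1) for this control thus satisfies $|\zeta|\le C\Delta$. Put

$$\tilde\eta=\eta+\varepsilon z_P+\zeta,\qquad\tilde\beta=\varphi(\tilde\eta/\varepsilon).$$

Then $\tilde\beta\in\Gamma_\varepsilon(\tilde\eta)$ and $|\tilde\beta-\beta|\le C\ell\Delta/\varepsilon$.

We compare the defect of $(\xi,\tilde\eta,u,\tilde\beta)$ with that in (c). The initial error and the jumps increase by at most $C(\varepsilon+\Delta)$ per piece. The last integrand in (2.3) changes by $O(\tau+\ell\Delta/\varepsilon)$. The integral of $f$ over a piece, or over an initial part of it, changes by $O(\Delta+|P|(\tau+\ell\Delta/\varepsilon))$.

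There are at most $C/\tau$ pieces, and $\Delta\le\varepsilon\le\tau^2$. The new defect is therefore at most $C(\tau+\ell\Delta/\varepsilon)$, and Proposition 2.1(i) completes the proof. ∎
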